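\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vN}{\mathbf{N}}
\newcommand{\vO}{\mathbf{O}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\veta}{\boldsymbol{\eta}}
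\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\vTheta}{\boldsymbol{\Theta}}
\newcommand{\vPi}{\boldsymbol{\Pi}}
\newcommand{\vLambda}{\boldsymbol{\Lambda}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\trace}{\mathsf{tr}}
\newcommand{\logdet}{\mathsf{logdet}}
\newcommand{\diag}{\textnormal{diag}}
\newcommand{\Eld}{E_{\rm logdet}}
\newcommand{\Eq}{E_{\rm quad}}

\begin{document}

\title{A short proof of the generalized Golub-Kahan error bound\\ for hyperparameter estimation in linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider empirical Bayes estimation of hyperparameters in linear inverse problems. Hall-Hooper, Saibaba, Chung, and Miller approximate the objective function by means of the generalized Golub-Kahan bidiagonalization, and they bound the error in terms of the trace that the approximation discards. The existing proofs of this inequality treat the log determinant and the quadratic term separately, using a different matrix inequality for each. We show that one change of variables handles both. It expresses the error exactly as the difference of two nonnegative scalar sums, and the bound follows because the change of variables is a contraction. The only matrix theorem used is the spectral theorem. The same formula gives a sharper, computable bound for the quadratic term.
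\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, the prior and the noise model usually depend on hyperparameters, such as variances and correlation lengths, that must be learned from the data. The empirical Bayes (EB) method selects them by minimizing the negative logarithm of their marginal posterior. For a linear-Gaussian model this objective function involves the log determinant and the inverse of the covariance matrix of the data, and neither is affordable when there are many observations.

Hall-Hooper, Saibaba, Chung, and Miller~\cite{HSCM} replace the objective function $\bar\calF$ by an approximation $\tilde\calF_k$ built from $k$ steps of the generalized Golub-Kahan (genGK) bidiagonalization. Their main theoretical result~\cite[Proposition 3.2]{HSCM}, on which their stopping criterion rests, is
\begin{equation}\label{eq:target}
|\bar\calF-\tilde\calF_k|\le \frac12\left[\xi_k+\beta_1^2\,\frac{\xi_k}{1+\xi_k}\right].
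\end{equation}
Here $\xi_k$ is the part of the trace of the prior-preconditioned Hessian that the Krylov subspace misses, and $\beta_1$ is the weighted norm of the initial residual.

The apparent obstacle to proving~\eqref{eq:target} is that the exact and approximate covariance matrices do not commute. They have no common orthonormal eigenbasis, so one is led to compare them through matrix inequalities. However, the error $\bar\calF-\tilde\calF_k$ is unchanged by \emph{every} invertible linear change of the data variables, orthogonal or not. We may therefore make both matrices diagonal, after which only scalars remain to be compared.

\paragraph{Overview of Main Contributions.}
\begin{enumerate}
\item We prove~\eqref{eq:target} from a single identity, with the same constants and no additional assumptions (Proposition~\ref{prop:main}). The proof, in Appendix~\ref{app:main}, uses no determinant inequality and no monotonicity or perturbation theorem for eigenvalues, inverses, or matrix functions. It also shows that the sum in~\eqref{eq:target} may be replaced by the larger of its two terms.
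\item As a by-product, we replace $\xi_k$ in the second term of~\eqref{eq:target} by a number that is never larger and costs $O(k)$ operations to compute (Proposition~\ref{prop:quad}). Whether this term can be improved was asked in~\cite[Section 5]{HSCM}.
\end{enumerate}

\subsection{Related work}\label{ssec:related}

The proof in~\cite[Appendix B.2]{HSCM} bounds the log determinant with a determinant inequality from~\cite[Lemma 9]{AS}. For the quadratic term it uses the operator monotonicity of $x\mapsto x/(1+x)$ and a perturbation theorem for operator monotone functions~\cite[Theorem X.1.1]{Bhatia}, and it then passes from a spectral norm to a trace.

The closest other work is on sparse Gaussian process regression. After a translation of notation, the inequality of Burt, Rasmussen, and van der Wilk~\cite[Lemma 1]{BRW19} gives~\eqref{eq:target}, including the two-sided form~\eqref{eq:twosided} below; see also~\cite{BRW20}. Our contribution to Proposition~\ref{prop:main} is therefore the proof and not the statement. Their argument combines Titsias's variational lower bound on the marginal likelihood~\cite{T09} with his upper bound~\cite{T14}. Artemev, Burt, and van der Wilk~\cite[Section 3.2]{ABW} derive the log determinant estimate by linear algebra instead.

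Together these papers give the simplest earlier route that we know, which has two parts. For the log determinant, the ordered eigenvalues of the two covariance matrices are compared by Weyl's monotonicity theorem. For the quadratic term, the exact covariance is enclosed between the approximate covariance and a shifted copy of it, the enclosure is inverted using the fact that inversion reverses the positive semidefinite order, and the gap is estimated in an eigenbasis of the approximate covariance. Our proof needs neither of the two order theorems nor the shifted matrix, and one argument serves both terms.

The tool we use, simultaneous diagonalization by congruence, is classical~\cite[Section 7.6]{HJ}. It is a standard way to compare two Gaussian distributions (see, e.g.,~\cite{DDP}), and the related device of preconditioning by an approximate covariance is used to estimate log determinants~\cite{CMSS}. In inverse problems it is usually applied to the Hessian and the prior precision~\cite{Spantini}. In that way Reilly and Stadler~\cite[Section 3.3.1]{RS} obtain exact expressions for both error terms of a \emph{spectral} truncation. We apply it to the exact and approximate data covariances, so the retained subspace need not be invariant.

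Finally, computable bounds for quadratic forms are well known from Gauss-type quadrature~\cite{CGR,GM} and from conjugate gradients~\cite[Section 3.3]{ABW}. Proposition~\ref{prop:quad} is a bound of this familiar kind, adapted to the genGK objective function.

\subsection{Outline of the paper}

Section~\ref{sec:background} defines the objective function and its genGK approximation. Section~\ref{sec:error} states the error bounds and illustrates them on a small example, and Section~\ref{sec:conclusions} concludes. All proofs are in the appendices.

\section{Background and Problem Setup}\label{sec:background}

\subsection{Notation}

For a symmetric positive definite (SPD) matrix $\vX$, its SPD square root is $\vX^{1/2}$, and $\|\vx\|_{\vX}^2=\vx^\top\vX\vx$. The Euclidean and spectral norms are written $\|\cdot\|_2$ and the Frobenius norm $\|\cdot\|_F$. The vector $\ve_j$ is the $j$th column of the identity matrix $\vI$. Arithmetic is exact throughout.

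\subsection{The empirical Bayes objective function}

The data are $\vd=\vA\vs+\veta$, where $\vA\in\R^{m\times n}$ and where $\vs\sim\calN(\vmu,\vQ)$ and $\veta\sim\calN(\mathbf 0,\vR)$ are independent. The mean $\vmu$ and the SPD matrices $\vQ$ and $\vR$ depend on hyperparameters with prior density $\pi$. We fix a value $\bar\vtheta$ with $\pi[\bar\vtheta]>0$ and set
\[
\vr=\vd-\vA\vmu,\qquad \beta_1=\|\vr\|_{\vR^{-1}},\qquad \vZ=\vR+\vA\vQ\vA^\top,\qquad \widehat\vA=\vR^{-1/2}\vA\vQ^{1/2}.
\]
The value of the EB objective function at $\bar\vtheta$ is
\begin{equation}\label{eq:F}
\bar\calF=-\log\pi[\bar\vtheta]+\frac12\logdet(\vZ)+\frac12\|\vr\|_{\vZ^{-1}}^2 .
\end{equation}
We do not need the assumptions, made in~\cite{HSCM}, that $\vR$ is diagonal and $m\le n$.

\subsection{Generalized Golub-Kahan bidiagonalization}

After $k$ steps, the genGK process~\cite{CS} has produced $\vU_{k+1}\in\R^{m\times(k+1)}$, $\vV_k\in\R^{n\times k}$, and a lower bidiagonal $\vB_k\in\R^{(k+1)\times k}$ such that
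\begin{equation}\label{eq:gk}
\vU_{k+1}^\top\vR^{-1}\vU_{k+1}=\vI,\qquad \vV_k^\top\vQ\vV_k=\vI,\qquad \beta_1\vU_{k+1}\ve_1=\vr,\qquad \vA\vQ\vV_k=\vU_{k+1}\vB_k .
\end{equation}
It also supplies a scalar $\alpha_{k+1}\ge0$ and a vector $\vv_{k+1}$ with
\begin{equation}\label{eq:adjoint}
\vA^\top\vR^{-1}\vU_{k+1}=\vV_k\vB_k^\top+\alpha_{k+1}\vv_{k+1}\ve_{k+1}^\top,
\end{equation}
where $\vV_k^\top\vQ\vv_{k+1}=\mathbf 0$ and $\|\vv_{k+1}\|_{\vQ}=1$ unless $\alpha_{k+1}=0$. Relation~\eqref{eq:adjoint} is needed only for Proposition~\ref{prop:quad}.

\paragraph{Approximation to the objective function.} The approximation $\tilde\calF_k$ of~\cite{HSCM} is obtained from~\eqref{eq:F} by replacing $\vZ$ with
\begin{equation}\label{eq:Zk}
\tilde\vZ_k=\vR+(\vU_{k+1}\vB_k)(\vU_{k+1}\vB_k)^\top=\vR+\vA\vQ\vV_k\vV_k^\top\vQ\vA^\top .
\end{equation}
In terms of the tridiagonal matrix $\vTheta_k=\vI+\vB_k\vB_k^\top$, it is evaluated as
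\begin{equation}\label{eq:Fk}
\tilde\calF_k=-\log\pi[\bar\vtheta]+\frac12\logdet(\vR)+\frac12\logdet(\vTheta_k)+\frac12\|\beta_1\ve_1\|_{\vTheta_k^{-1}}^2 .
\end{equation}
For completeness, Appendix~\ref{app:derivation} checks that the two descriptions agree. Thus $2(\bar\calF-\tilde\calF_k)=\Eld-\Eq$, where
\[
\Eld=\logdet(\vZ)-\logdet(\tilde\vZ_k),\qquad \Eq=\|\vr\|_{\tilde\vZ_k^{-1}}^2-\|\vr\|_{\vZ^{-1}}^2 .
\]

\section{Error analysis}\label{sec:error}

\subsection{Bounds for the objective function}

We begin with the truncated singular value decomposition (SVD), which serves as a model but is not used later. Let $\sigma_1\ge\dots\ge\sigma_m\ge0$ be the singular values of $\widehat\vA$, padded with zeros if $m>n$. For $1\le k<m$, let $\widehat\vA_k$ be the SVD of $\widehat\vA$ truncated after $k$ terms.

\begin{proposition}\label{prop:svd}
Let $\widehat\calF_k$ be obtained from~\eqref{eq:F} by replacing $\vZ$ with $\vR^{1/2}(\vI+\widehat\vA_k\widehat\vA_k^\top)\vR^{1/2}$. Then
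\[
-\frac{\beta_1^2}{2}\,\frac{\sigma_{k+1}^2}{1+\sigma_{k+1}^2}\;\le\;\bar\calF-\widehat\calF_k\;\le\;\frac12\sum_{i>k}\log(1+\sigma_i^2).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:svd}.
\end{proof}

This implies~\cite[Proposition 3.1]{HSCM}. It is immediate because the left singular vectors diagonalize both whitened covariance matrices. In the genGK case a contraction takes the place of this orthogonal change of basis, and we obtain the main result.

\begin{proposition}\label{prop:main}
Let $\vPi=\vQ^{1/2}\vV_k\vV_k^\top\vQ^{1/2}$ and $\vH_{\vQ}=\vQ^{1/2}\vA^\top\vR^{-1}\vA\vQ^{1/2}$, and set $\xi_k=\trace(\vH_{\vQ})-\trace(\vPi\vH_{\vQ}\vPi)$. Then
\begin{equation}\label{eq:terms}
0\le\Eld\le\xi_k,\qquad 0\le\Eq\le\beta_1^2\,\frac{\xi_k}{1+\xi_k}.
\end{equation}
Consequently
\begin{equation}\label{eq:twosided}
-\frac{\beta_1^2}{2}\,\frac{\xi_k}{1+\xi_k}\;\le\;\bar\calF-\tilde\calF_k\;\le\;\frac{\xi_k}{2},
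\end{equation}
and in particular~\eqref{eq:target} holds.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof has a statistical reading. We count the part of the signal that genGK has captured as additional noise, and we whiten the data with respect to this enlarged noise. What remains is the case $k=0$, in which the approximate covariance is the identity and commutes with everything. Enlarging the noise can only shrink the whitened residual and the whitened remainder of the forward map, so $\beta_1$ and $\xi_k$ still control them.

\subsection{Monitoring the quadratic term}

In the experiments of~\cite[Section 4]{HSCM}, the bound for $\Eld$ follows the true error well, whereas the bound for $\Eq$ is far too large. Our proof shows where the loss occurs: $\Eq/\beta_1^2$ is a weighted mean, and~\eqref{eq:terms} bounds each of its terms by the worst case. The Krylov structure lets us compute the first moment of the weights exactly.

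\begin{proposition}\label{prop:quad}
Let $\rho_k=\alpha_{k+1}^2\,(\ve_{k+1}^\top\vTheta_k^{-1}\ve_1)^2$ and suppose that $\beta_1>0$. Then $\rho_k\le\xi_k$ and
\[
\Eq\le\beta_1^2\,\frac{\rho_k}{1+\rho_k}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

Computing $\rho_k$ takes one tridiagonal solve of order $k+1$. It requires no trace estimate and no further products with $\vA$ or $\vQ$.

\paragraph{Example.} Take $\vR=\vQ=\vI$, $\vA=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$, $\vr=\beta_1\ve_1$, and $k=1$. Then
\[
\tilde\vZ_1=\vTheta_1=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad \vZ=\begin{bmatrix}2&1\\1&3\end{bmatrix},\qquad \alpha_2=1,\qquad \xi_1=1,\qquad \rho_1=\frac19 .
\]
Hence $\Eld=\log(5/3)$ and $\Eq=\beta_1^2/15$, so $\bar\calF-\tilde\calF_1$ takes either sign as $\beta_1$ varies. Proposition~\ref{prop:main} bounds $\Eq$ by $\beta_1^2/2$, and Proposition~\ref{prop:quad} bounds it by $\beta_1^2/10$.

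\section{Conclusions}\label{sec:conclusions}

The error bound for the genGK approximation of the EB objective function follows from one contractive change of variables and two scalar facts: $\log(1+x)\le x$, and $x/(1+x)$ is increasing. The argument uses only that $\vPi$ is an orthogonal projector, so it applies to the last expression in~\eqref{eq:Zk} for any $\vV_k$ with $\vQ$-orthonormal columns. For the genGK basis, the quadratic term can moreover be bounded from quantities that the iteration already provides. The bound for the log determinant still requires $\xi_k$, which can be estimated by the Monte Carlo method of~\cite[Section 3.4]{HSCM}. We have not addressed the error in the gradient or the effect of rounding errors.

\appendix

\section{Details of a derivation}\label{app:derivation}

We verify~\eqref{eq:Fk}. By~\eqref{eq:gk} and~\eqref{eq:Zk}, we have $\tilde\vZ_k\vR^{-1}\vU_{k+1}=\vU_{k+1}\vTheta_k$. Also, $\tilde\vZ_k\vR^{-1}$ is the identity on the null space of $\vU_{k+1}^\top\vR^{-1}$, which is a complement of the range of $\vU_{k+1}$. Therefore $\det\tilde\vZ_k=\det\vR\,\det\vTheta_k$ and
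\begin{equation}\label{eq:solve}
\tilde\vZ_k^{-1}\vr=\beta_1\vR^{-1}\vU_{k+1}\vTheta_k^{-1}\ve_1 .
\end{equation}
Multiplying by $\vr^\top=\beta_1\ve_1^\top\vU_{k+1}^\top$ gives $\|\vr\|_{\tilde\vZ_k^{-1}}^2=\|\beta_1\ve_1\|_{\vTheta_k^{-1}}^2$.

\section{Error analysis in the objective function}

\subsection{Proof of Proposition~\ref{prop:svd}}\label{app:svd}

In an orthonormal basis of left singular vectors of $\widehat\vA$, both $\vI+\widehat\vA\widehat\vA^\top$ and $\vI+\widehat\vA_k\widehat\vA_k^\top$ are diagonal. Their entries agree for $i\le k$, and they equal $1+\sigma_i^2$ and $1$, respectively, for $i>k$. If $b_1,\dots,b_m$ are the coordinates of $\vR^{-1/2}\vr$ in this basis, then
\[
2(\bar\calF-\widehat\calF_k)=\sum_{i>k}\log(1+\sigma_i^2)-\sum_{i>k}b_i^2\,\frac{\sigma_i^2}{1+\sigma_i^2}.
\]
Both sums are nonnegative. The second is at most $\beta_1^2\sigma_{k+1}^2/(1+\sigma_{k+1}^2)$ because $\sum_i b_i^2=\beta_1^2$. \qed

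\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

Since $\vV_k^\top\vQ\vV_k=\vI$, the matrix $\vPi$ is an orthogonal projector. Put $\vM=\widehat\vA\vPi$ and $\vN=\widehat\vA(\vI-\vPi)$, so that $\widehat\vA\widehat\vA^\top=\vM\vM^\top+\vN\vN^\top$. The definitions then read
\[
\tilde\vZ_k=\vR^{1/2}(\vI+\vM\vM^\top)\vR^{1/2},\qquad \vZ=\tilde\vZ_k+\vR^{1/2}\vN\vN^\top\vR^{1/2},
\]
and $\xi_k=\|\widehat\vA\|_F^2-\|\vM\|_F^2=\|\vN\|_F^2$. Choose an invertible $\vW$ such that
\begin{equation}\label{eq:W}
\vW(\vI+\vM\vM^\top)\vW^\top=\vI,\qquad \vW\vN\vN^\top\vW^\top=\vLambda=\diag(\lambda_1,\dots,\lambda_m),\qquad \lambda_i\ge0 .
\end{equation}
Explicitly, $\vW=\vO^\top\vS$, where $\vS=(\vI+\vM\vM^\top)^{-1/2}$ and $\vO$ is an orthogonal matrix of eigenvectors of $(\vS\vN)(\vS\vN)^\top$.

Set $\vG=\vW\vR^{-1/2}$ and $\vc=\vG\vr$. Then $\vG\tilde\vZ_k\vG^\top=\vI$ and $\vG\vZ\vG^\top=\vI+\vLambda$. Hence $\Eld=\logdet(\vI+\vLambda)$ and $\Eq=\vc^\top\vc-\vc^\top(\vI+\vLambda)^{-1}\vc$, that is,
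\begin{equation}\label{eq:identity}
2(\bar\calF-\tilde\calF_k)=\underbrace{\sum_{i=1}^m\log(1+\lambda_i)}_{\Eld}\;-\;\underbrace{\sum_{i=1}^m c_i^2\,\frac{\lambda_i}{1+\lambda_i}}_{\Eq}.
\end{equation}

The first equation in~\eqref{eq:W} says that $\|\vW^\top\vx\|_2^2+\|\vM^\top\vW^\top\vx\|_2^2=\|\vx\|_2^2$ for every $\vx$. Thus $\|\vW\|_2\le1$, and so
\[
\sum_{i}\lambda_i=\|\vW\vN\|_F^2\le\xi_k,\qquad \sum_i c_i^2=\|\vW\vR^{-1/2}\vr\|_2^2\le\beta_1^2 .
\]
Now insert $0\le\log(1+\lambda_i)\le\lambda_i$ and $0\le\lambda_i/(1+\lambda_i)\le\xi_k/(1+\xi_k)$ into~\eqref{eq:identity}. This gives~\eqref{eq:terms}, and hence~\eqref{eq:twosided} and~\eqref{eq:target}. \qed

\subsection{Proof of Proposition~\ref{prop:quad}}\label{app:quad}

We keep the notation of Appendix~\ref{app:main}. From $\vG^\top\vG=\tilde\vZ_k^{-1}$ we get $\vW^\top\vc=\vR^{1/2}\tilde\vZ_k^{-1}\vr$. Using~\eqref{eq:solve}, and then~\eqref{eq:adjoint} together with $(\vI-\vPi)\vQ^{1/2}\vV_k=\mathbf 0$ and $\alpha_{k+1}\vPi\vQ^{1/2}\vv_{k+1}=\mathbf 0$, we find
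\begin{align*}
\vN^\top\vW^\top\vc&=\beta_1(\vI-\vPi)\vQ^{1/2}\vA^\top\vR^{-1}\vU_{k+1}\vTheta_k^{-1}\ve_1\\
&=\beta_1\alpha_{k+1}(\ve_{k+1}^\top\vTheta_k^{-1}\ve_1)\,\vQ^{1/2}\vv_{k+1}.
\end{align*}
Taking squared norms gives $\sum_i c_i^2\lambda_i=\beta_1^2\rho_k$.

Consider the probability distribution that places mass $c_i^2/\beta_1^2$ at $\lambda_i$ for each $i$ and the remaining mass at $0$. It is supported in $[0,\xi_k]$ and has mean $\rho_k$, so $\rho_k\le\xi_k$. By~\eqref{eq:identity}, the expectation of the concave function $x/(1+x)$ is $\Eq/\beta_1^2$. Jensen's inequality bounds this by $\rho_k/(1+\rho_k)$. \qed

\end{document}
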